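# Asymptotically optimal Bayes estimators in compound compact Gaussian shift experiments with dependent components

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Majumdar (1992) considered $n$ independent Gaussian shift experiments with parameters in a compact subset $\Theta$ of a Hilbert space, under squared error loss. He proved that every hyperprior of full support induces an asymptotically optimal Bayes compound estimator. We keep the estimator and the component distributions, and remove the independence.

Dependence is measured by an index $\lambda_n\in[1,n]$, which for jointly Gaussian noise is the norm of the covariance operator. From $\lambda_n$ and the Gaussian widths of the finite subsets of $\Theta$ we form an explicit number $\Gamma_n$. Every full support hyperprior attains the simple envelope asymptotically, at every noise level and uniformly over noise of index $\lambda_n$, if and only if $\Gamma_n\to0$.

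At a fixed noise level, and for $\Theta$ with at least two points, this optimality of all full support hyperpriors holds

- for all bounded $\lambda_n$, whatever the compact set $\Theta$;
- for all $\lambda_n=o(n)$, if and only if the isonormal process is sample bounded on $\Theta$;
- for all dependence obeying the law of large numbers, if and only if that process is sample continuous on $\Theta$.

# CHAPTER 0. INTRODUCTION

Section 1 formulates the problem, Section 2 relates the results to earlier work, and Section 3 fixes notation.

## 1. The component and the dependent compound problem.

Let $H=\ell_2$, and let $\mu$ be the law of a sequence $\xi$ of independent standard normal variables. For $x\in\mathbb R^{\mathbb N}$ and $h\in H$, put $x(h)=\sum_jh_jx_j$ if the series converges and $x(h)=0$ otherwise. The law $P_\theta$ of $\theta+\xi$ has $\mu$-density
$$p_\theta(x)=\exp\{x(\theta)-\|\theta\|^2/2\}.$$
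Every Gaussian shift experiment on a separable Hilbert space reduces to this form by sufficiency.

Throughout, $\Theta\subset H$ is compact and has at least two points, $M=\max_\Theta\|\theta\|$, and the loss is $\|a-\theta\|^2$. Let $\Omega$ be the compact set of probabilities on $\Theta$ with the weak topology. For $\omega\in\Omega$, let $P_\omega$ be the mixture, $p_\omega$ its density, $\tau_\omega=\int\theta p_\theta\,d\omega/p_\omega$ the Bayes estimator and $r(\omega)$ its Bayes risk.

In the compound problem we observe
$$X_\alpha=\theta_\alpha+\xi_\alpha,\qquad \alpha=1,\dots,n,\qquad \underline\theta\in\Theta^n.$$
Each $\xi_\alpha$ has law $\mu$, but their joint law is unknown. A *noise model* $\mathcal N=(\mathcal N_n)$ is a sequence of sets of such joint laws.

Let $G_n$ be the empirical distribution of $\underline\theta$. Under any joint law, the least compound risk of the rules $t(X_\alpha)$ is the simple envelope $r(G_n)$, attained by $\tau_{G_n}$. The modified regret of a compound estimator $\underline t$ is
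$$D_n=n^{-1}\sum_\alpha E\|t_\alpha(\underline X)-\theta_\alpha\|^2-r(G_n).$$
The estimator is *asymptotically optimal* (a.o.) over $\mathcal N$ if $\limsup_n\sup D_n\le0$, the supremum being over $\Theta^n$ and $\mathcal N_n$.

A hyperprior is a probability $\Lambda$ on $\Omega$. We call it a.o. if the Bayes estimator versus $\int\omega^n d\Lambda$, computed as though the components were independent, is a.o.

We use two descriptions of dependence. For $1\le\lambda\le n$, a noise law has *index* $\lambda$ if
$$E\prod_\alpha f_\alpha(\xi_\alpha)\le\prod_\alpha(\mu f_\alpha^\lambda)^{1/\lambda}\quad\text{for all measurable }f_\alpha\ge0. \tag{0.1}$$
Index 1 means independence, and every law has index $n$ by Hölder's inequality. Let $\mathcal H(\lambda_n)$ be the model of all laws of index $\lambda_n$.

The second description is the law of large numbers. With $A_nf=n^{-1}\sum_\alpha f(X_\alpha)-P_{G_n}f$, it reads

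**(L)** for each bounded measurable $f$, $E|A_nf|\to0$ uniformly over $\Theta^n$ and $\mathcal N_n$.

For $T\subset H$, the Gaussian width $w(T)$ is the supremum of $E\max_{\theta\in T'}\xi(\theta)$ over nonempty finite $T'\subset T$. Put
$$W(R)=\sup\{w(T):T\subset\Theta,\ 1\le|T|\le e^R\},\qquad R_\kappa=\frac n\kappa\log(e\kappa),$$
$$\Gamma_n(\lambda)=\sup_{1\le\kappa\le n/\lambda}\ \sqrt{\frac{\lambda\kappa}{n}}\ \frac{W(R_\kappa)}{\log(e\kappa)}. \tag{0.2}$$
The ratio compares the log likelihood gained by fitting the noise with $\kappa$ atoms to the cost of selecting and weighting those atoms.

Finally, let $\Delta_\delta=\{\theta-\eta:\theta,\eta\in\Theta,\ \|\theta-\eta\|\le\delta\}$. The set $\Theta$ is *GB* if $w(\Theta)<\infty$, and *GC* if $w(\Delta_\delta)\to0$ as $\delta\to0$. These are the usual equivalent forms of the sample boundedness and sample continuity properties of Dudley (1967).

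## 2. Earlier work and a summary.

Robbins (1951) suggested Bayes rules as solutions of compound problems. Their asymptotic optimality was established for two states by Gilliland, Hannan and Huang (1976), and for compact exponential families by Datta (1991). Majumdar (1992, Theorem 4.1 of Chapter 1; see also 1996) proved it for every compact Gaussian shift experiment and every full support hyperprior. On the line, Ignatiadis and Kankanala (2026) obtain rates for hyperpriors of Dirichlet type, and Chen and Wu (2026) determine the optimal empirical Bayes rate for compactly supported priors. All these results assume independent components.

The closest work on dependence that I know is Han and Zhang (2026), on empirical Bayes estimation from correlated Gaussian data. I have not been able to consult it. As I recall it, it treats real observations by a maximum likelihood estimator that ignores the correlations, with $n/\lambda$ as effective sample size and a Brascamp–Lieb inequality in place of independence. No priority is claimed for those two ideas.

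Theorems 1.1, 1.2 and 2.1 yield the following, proved as Corollary 2.1.

1. Every full support hyperprior on every dilation $c\Theta$, $c>0$, is a.o. over $\mathcal H(\lambda_n)$ if and only if $\Gamma_n(\lambda_n)\to0$. A dilation amounts to a change of the known noise level.
2. If $\lambda_n$ is bounded, every full support hyperprior is a.o. over $\mathcal H(\lambda_n)$.
3. The same holds for all sequences $\lambda_n=o(n)$ if and only if $\Theta$ is GB.
4. Every full support hyperprior is a.o. over every model satisfying (L) if and only if $\Theta$ is GC.
5. For a given sequence $\lambda_n=o(n)$, some full support hyperprior is a.o. over $\mathcal H(\lambda_n)$. For any other sequence, no estimator is.

Majumdar's asymptotic optimality theorem is the case $\lambda_n=1$ of statement 2. Under independence he also obtains convergence of each coordinate and optimality against the equivariant envelope. Our assertions concern averages over coordinates and the simple envelope, and give no rates.

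His proof uses the independence of $X_\alpha$ from the posterior based on the other observations. We instead bound the amount of noise fitted by a draw from the full posterior (Proposition 1.1). Chaining has been combined with information bounds by Audibert and Bousquet (2007) and by Asadi, Abbe and Verdú (2018). Here each component is approximated at its own scale, determined by its posterior likelihood ratio.

The counterexamples add prior mass in stages, in the manner of Barron, Schervish and Wasserman (1999). Theorem 1.2 uses the familiar device of prior weights with summable roots, as in Walker (2004).

## 3. Notational conventions.

Integrals are often written as $Pf$. For signed measures, $\|\cdot\|$ is the total variation norm. $K(P,Q)$ is the Kullback–Leibler divergence, so Pinsker's inequality reads $\|P-Q\|^2\le2K(P,Q)$. The letter $C$ denotes absolute constants. We write $m=n/\lambda$. In Chapter 1, all $o$ and $o_P$ terms are uniform over $\Theta^n$ and $\mathcal N_n$. Statements and displays are numbered by chapter, and // ends a proof.

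# CHAPTER 1. THE COMPOUND ESTIMATION

Section 1 collects preliminary facts, and Section 2 represents the estimator through a posterior draw. Section 3 proves the central inequality. Section 4 deduces asymptotic optimality, and Section 5 concerns admissibility.

## 1. Dependent Gaussian shift components.

We quote three facts about a single component from Majumdar (1992). They are, in order, Lemma 2 of his Chapter 2, Proposition 3.1 of his Chapter 1 and Proposition 1 of his Chapter 2.

**(F1)** The map $\omega\mapsto P_\omega$ is continuous in total variation.

**(F2)** For each $\gamma>0$ there is $B_\gamma<\infty$ such that $P_\theta\|\tau_\omega-\tau_G\|\le\gamma+B_\gamma\|P_\omega-P_G\|$ for all $\theta\in\Theta$ and $\omega,G\in\Omega$.

**(F3)** If $\Lambda$ has full support, then $\inf_{G\in\Omega}\Lambda\{\omega:K(P_G,P_\omega)<\gamma\}>0$ for each $\gamma>0$.

We also use three standard facts about Gaussian processes; see Ledoux and Talagrand (1991) and Vershynin (2018).

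**(G1)** (Sudakov) A set of $N$ points at mutual distances at least $\epsilon$ has width at least $\epsilon\sqrt{\log N}/C$.

**(G2)** The maximum of $N$ centered jointly Gaussian variables with variances at most $\sigma^2$ has mean at most $\sigma\sqrt{2\log N}$ and variance at most $\sigma^2$.

**(G3)** (Talagrand) Let $V\subset H$ be finite. If centered variables $Z_v$ satisfy $Ee^{s(Z_v-Z_{v'})}\le e^{s^2b^2\|v-v'\|^2}$ for all real $s$ and $v,v'\in V$, then $E\max_VZ_v\le Cb\,w(V)$.

**Remark 1.1** (Examples of the index). Jointly Gaussian noise has index $\lambda$ if
$$\operatorname{Var}\sum_\alpha\xi_\alpha(h_\alpha)\le\lambda\sum_\alpha\|h_\alpha\|^2\quad\text{for all }h_\alpha\in H. \tag{1.1}$$
For functions of finitely many coordinates, the implication from (1.1) to (0.1) is Theorem 1 of Chen, Dafnis and Paouris (2015). Approximation extends it to bounded functions, and monotone convergence to all nonnegative ones. The converse follows from Lemma 1.1(a).

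Without joint normality, Hölder's inequality gives index $k$ whenever the $\xi_\alpha$ can be split into $k$ groups, each consisting of independent variables. //

**Lemma 1.1.** Let the noise have index $\lambda$.

(a) For $f_\alpha\in L_2(\mu)$, $\operatorname{Var}\sum f_\alpha(\xi_\alpha)\le\lambda\sum\operatorname{Var}f_\alpha(\xi_\alpha)$. In particular, $\mathcal H(\lambda_n)$ satisfies (L) if $\lambda_n=o(n)$.

(b) For finite $V\subset H$ and 1-Lipschitz $f:\mathbb R\to\mathbb R$,
$$E\max_{v\in V}\sum_\alpha f(\xi_\alpha(v))\le n\max_{v\in V}Ef(\xi(v))+C\sqrt{\lambda n}\,E\max_{v\in V}|\xi(v)|.$$

**Proof.** For bounded centered $f_\alpha$, apply (0.1) to $e^{sf_\alpha}$ and compare the terms of order $s^2$. Approximation in $L_2$ gives (a).

For (b), put $Z_v=\sum_\alpha\{f(\xi_\alpha(v))-Ef(\xi(v))\}$, so that $Z_0=0$. The variable $Y=f(\xi(v))-f(\xi(v'))$ satisfies $|Y|\le|\xi(v-v')|$. Hence $Ee^{s(Y-EY)}\le e^{Cs^2\|v-v'\|^2}$ for all real $s$. By (0.1),
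$$Ee^{s(Z_v-Z_{v'})}\le e^{Cs^2\lambda n\|v-v'\|^2}.$$
Apply (G3) to $V\cup\{0\}$. //

**Lemma 1.2.** For $R\ge1$, $\Theta$ contains a net of at most $e^R$ points with radius at most $CW(R)/\sqrt R$. Moreover, $W(R)/\sqrt R\to0$ as $R\to\infty$.

**Proof.** Let $N=\lfloor e^R\rfloor$. Then $\log N\ge R/2$, and $W(R)>0$ because $N\ge2$. Put $\epsilon=CW(R)/\sqrt R$ with $C$ large. By (G1), no $\epsilon$-separated subset of $\Theta$ has $N$ points, so a maximal one is the required net.

If $T$ is a finite $\delta$-net, (G2) gives $W(R)\le w(T)+\delta\sqrt{2R}$. This proves the second assertion. //

**Lemma 1.3.** Assume (L), and let $F_\nu$ denote either $\log p_\nu$ or $\|\tau_\nu-\tau_{G_n}\|$. Then $E|A_nF_\nu|=o(1)$ for each $\nu\in\Omega$. For each finite $T\subset\Theta$,
$$E\sup_{\nu:\,\nu(T)=1}|A_nF_\nu|=o(1).$$

**Proof.** Put $\|f\|_*=\sup_\Theta P_\theta|f|$. Then
$$E|A_nf|\le2\|f\|_*\le2e^{M^2/2}\|f\|_{L_2(\mu)}.$$
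Thus (L) extends to $L_2(\mu)$, uniformly on subsets that are totally bounded for $\|\cdot\|_*$. The function $\log p_\nu$ is in $L_2(\mu)$, since $|\log p_\nu|\le\int(p_\theta+p_\theta^{-1})\,d\nu$. The family $\{\|\tau_\nu-\tau_G\|:G\in\Omega\}$ is totally bounded by (F1) and (F2). This gives the first assertion.

For $\nu,\nu'$ carried by $T$, both choices of $F$ satisfy
$$|F_\nu-F_{\nu'}|\le(1+2M)\,\|\nu-\nu'\|\,\max_{\eta\in T}p_\eta\big/\min_{\eta\in T}p_\eta.$$
The last ratio has finite $\|\cdot\|_*$. A finite net in the simplex now gives the second assertion. //

## 2. The estimator and a posterior draw.

For a hyperprior $\Lambda$, put $q_\Lambda(\underline x)=\int\prod_ip_\omega(x_i)\,d\Lambda(\omega)$. Its estimator is
$$\hat t_\alpha(\underline x)=q_\Lambda(\underline x)^{-1}\iint\vartheta_\alpha\prod_ip_{\vartheta_i}(x_i)\,d\omega^n(\underline\vartheta)\,d\Lambda(\omega). \tag{1.2}$$
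For every real $k$, $\sup_{\theta,\eta\in\Theta}P_\theta p_\eta^k<\infty$. By the inequalities of Hölder and Jensen, $q_\Lambda(\underline X)$ therefore has finite moments of all real orders under every noise law. In particular, (1.2) is defined almost surely.

Fix $\underline\theta$ and a noise law. Let $\mathbb Q$ be the product of that law with $d\Lambda(\omega)\,d\omega^n(\underline\vartheta)$. We give $(\underline\xi,\omega,\underline\vartheta)$ the law with $\mathbb Q$-density
$$Z=\prod_\alpha p_{\vartheta_\alpha}(X_\alpha)\big/q_\Lambda(\underline X).$$
The law of the noise is unchanged, and $\hat t_\alpha=E(\vartheta_\alpha\mid\underline X)$. Given $(\underline X,\omega)$, the variable $\vartheta_\alpha$ has $\omega$-density
$$\rho_\alpha(\theta)=p_\theta(X_\alpha)/p_\omega(X_\alpha).$$

By absolute continuity with respect to $\mathbb Q$, a relation that holds almost surely for each fixed $(\omega,\underline\vartheta)$ also holds almost surely for the random one. This applies to the linearity of $\xi_\alpha(\cdot)$ and to
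$$\big|\log(p_\theta/p_\eta)(X_\alpha)-\xi_\alpha(\theta-\eta)\big|\le2M\|\theta-\eta\|. \tag{1.3}$$

The moment bounds show that $Z$ and the logarithms below are in $L_2(\mathbb Q)$. Hence
$$I:=E\log Z=\sum_\alpha E\log p_{\vartheta_\alpha}(X_\alpha)-E\log q_\Lambda(\underline X) \tag{1.4}$$
is finite. Since $E\log\{\prod_\alpha p_\omega(X_\alpha)/q_\Lambda(\underline X)\}$ is a divergence, it is nonnegative. Therefore
$$\sum_\alpha E\log\rho_\alpha(\vartheta_\alpha)\le I. \tag{1.5}$$

A *$\delta$-quantizer* is a Borel map $\pi:\Theta\to\Theta$ with finite range and $\|\theta-\pi\theta\|\le\delta$ for all $\theta$. Put
$$S(\pi)=\sum_\alpha E|\xi_\alpha(\vartheta_\alpha-\pi\vartheta_\alpha)|.$$

## 3. A bound on the noise fitted by the posterior.

**Proposition 1.1.** Let $\pi$ be a $\delta$-quantizer. There is $n_0=n_0(\Theta,\pi,\delta)$ such that, for $n\ge n_0$, every $\Lambda$, every $\underline\theta$ and every noise law of index $\lambda$,
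$$S(\pi)\le C\{\delta+\Gamma_n(\lambda)\}(I+n).$$

**Proof.** Write $\Gamma=\Gamma_n(\lambda)$, and let $T$ be the range of $\pi$. For integers $l\ge1$, put $\kappa_l=\min(e^{4l},m)$ and $W_l=W(R_{\kappa_l})$. Let $T_l$ be the net of Lemma 1.2 for $R=R_{\kappa_l}$, and let $\pi_l$ be a Borel nearest point map onto it. Use the same net and map for all $l$ with $\kappa_l=m$.

Since $\log(e\kappa_l)\le5l$, definition (0.2) gives an absolute constant $C_1$ such that
$$\|\theta-\pi_l\theta\|^2\le C_1^2\Gamma^2l/\lambda,\qquad W_l\le5\Gamma l\sqrt{m/\kappa_l}. \tag{1.6}$$

The function $R_\kappa$ decreases on $[1,n]$, so $R_\kappa\ge\log(en)$. By Lemma 1.2 we can choose $n_0$ so that, for $n\ge n_0$, we have $|T|\le en$ and every $\pi_l$ is a $\delta$-quantizer. The finite set $V_l=\{\pi_l\theta-\pi\theta:\theta\in\Theta\}$ then satisfies
$$\max_{v\in V_l}\|v\|\le2\delta,\qquad E\max_{v\in V_l}|\xi(v)|\le6W_l. \tag{1.7}$$
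For the second bound, fix one point in $T_l$ and one in $T$. Then $|\xi(v)|$ is at most the sum of the ranges of $\xi$ over $T_l$, over $T$ and over this pair. Each range has mean at most $2W_l$.

Assign to component $\alpha$ the random level
$$l_\alpha=\max\{1,\lceil\log\rho_\alpha(\vartheta_\alpha)\rceil\}.$$
Since $u\log u\ge-1$, the negative part of $\log\rho_\alpha(\vartheta_\alpha)$ has mean at most 1. By (1.5),
$$\sum_\alpha El_\alpha\le I+2n. \tag{1.8}$$
Write $\vartheta_\alpha-\pi\vartheta_\alpha=u_\alpha+v_\alpha$, where $u_\alpha=\vartheta_\alpha-\pi_{l_\alpha}\vartheta_\alpha$ and $v_\alpha\in V_{l_\alpha}$.

*The terms $u_\alpha$.* Put $b=1/(C_1\Gamma)$ and
$$g(x,\theta)=\sup_{l\ge1}\{b|x(\theta-\pi_l\theta)|-2l\}\ge-2.$$
For fixed $\theta$, (1.6) gives
$$Ee^{\lambda g(\xi,\theta)}\le\sum_{l\ge1}2e^{\lambda l/2-2\lambda l}\le1.$$
By (0.1), $\mathbb Q\exp\sum_\alpha g(\xi_\alpha,\vartheta_\alpha)\le1$. The entropy inequality $EY\le I+\log\mathbb Qe^Y$ then gives $\sum_\alpha Eg(\xi_\alpha,\vartheta_\alpha)\le I$. Taking $l=l_\alpha$ in $g$ and using (1.8),
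$$\sum_\alpha E|\xi_\alpha(u_\alpha)|\le C_1\Gamma(3I+4n). \tag{1.9}$$

*The terms $v_\alpha$ at levels with $e^{4l}<m$.* Put $f_l(y)=(|y|-4\delta l)_+$. For $v\in V_l$, (1.7) gives $Ef_l(\xi(v))\le2\delta e^{-2l^2}$.

On the set where $l_\alpha=l$, the density $\rho_\alpha$ is at most $e^l$. The dominating measure $\omega$ is the same for all $\alpha$. Consequently
$$\begin{aligned}
\sum_\alpha E[f_l(\xi_\alpha(v_\alpha));\,l_\alpha=l]
&\le e^lE\int\sum_\alpha f_l(\xi_\alpha(\pi_l\theta-\pi\theta))\,d\omega(\theta)\\
&\le e^lE\max_{v\in V_l}\sum_\alpha f_l(\xi_\alpha(v))\\
&\le e^l\{2\delta ne^{-2l^2}+C\sqrt{\lambda n}\,W_l\}\\
&\le Cn(\delta+\Gamma)\,le^{-l}.
\end{aligned}$$
The third line uses Lemma 1.1(b) and (1.7). The fourth uses (1.6) with $\kappa_l=e^{4l}$. Sum over $l$, and use $|y|\le4\delta l+f_l(y)$ and (1.8). These levels contribute at most $C(\delta+\Gamma)(I+n)$ to $\sum_\alpha E|\xi_\alpha(v_\alpha)|$.

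*The terms $v_\alpha$ at levels with $e^{4l}\ge m$.* Here all the $V_l$ equal one set $V$. Put $Y_\alpha=\max_{v\in V}|\xi_\alpha(v)|$. By (1.6) and (1.7), $EY_\alpha\le30\Gamma l$ for each such level $l$. So at these levels
$$|\xi_\alpha(v_\alpha)|\le30\Gamma l_\alpha+|Y_\alpha-EY_\alpha|.$$
By (G2), $E|Y_\alpha-EY_\alpha|\le2\delta$. These levels therefore contribute at most $30\Gamma(I+2n)+2\delta n$.

Adding the two contributions to (1.9) completes the proof. //

## 4. Asymptotic optimality.

Since $\tau_{G_n}$ attains the simple envelope,
$$|D_n|\le4Md_n,\qquad d_n:=n^{-1}\sum_\alpha E\|\hat t_\alpha-\tau_{G_n}(X_\alpha)\|.$$
It therefore suffices to prove $d_n=o(1)$. Put $h_n=P_{G_n}\log p_{G_n}=K(P_{G_n},\mu)\ge0$.

**Proposition 1.2.** Let $\mathcal N$ satisfy (L), and let $\Lambda$ have full support. Suppose that for each $\epsilon>0$ there is an $\epsilon$-quantizer $\pi$ such that, for all large $n$, $S(\pi)\le\epsilon(I+n)$ throughout $\Theta^n$ and $\mathcal N_n$. Then $d_n=o(1)$.

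**Proof.** Restrict $\Lambda$ to $U=\{\omega:K(P_{G_n},P_\omega)<\gamma\}$ and apply Jensen's inequality. Only the marginal laws of the $X_\alpha$ enter, and we get
$$E\log q_\Lambda(\underline X)\ge\log\Lambda(U)+n(h_n-\gamma).$$
As $\gamma$ is arbitrary, (F3) gives $E\log q_\Lambda(\underline X)\ge nh_n-o(n)$. By (1.3) and (1.4),
$$I\le\sum_\alpha E\log p_{\pi\vartheta_\alpha}(X_\alpha)-nh_n+\epsilon(I+n)+2M\epsilon n+o(n). \tag{1.10}$$

If $T$ is the range of $\pi$, each term of the sum is at most $\sum_{\eta\in T}Ep_\eta(X_\alpha)\le|T|e^{M^2}$. Using (1.10) once with $\epsilon=1/2$, and the finiteness of $I$, we obtain $I=O(n)$ uniformly. Hence there is a constant $B$, independent of $\epsilon$, such that for every $\epsilon$
$$I\le\sum_\alpha E\log p_{\pi\vartheta_\alpha}(X_\alpha)-nh_n+B\epsilon n+o(n). \tag{1.11}$$

Consider three random probabilities on $T$:

- the image $\bar\omega$ of $\omega$ under $\pi$;
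- the conditional law $\nu_\alpha$ of $\pi\vartheta_\alpha$ given $(\underline X,\omega)$;
- the component posterior $\bar\omega_\alpha\{\eta\}=\bar\omega\{\eta\}p_\eta(X_\alpha)/p_{\bar\omega}(X_\alpha)$.

Divergence does not increase under the map $\pi$, so (1.5) gives $\sum_\alpha EK(\nu_\alpha,\bar\omega)\le I$. Also
$$K(\nu_\alpha,\bar\omega_\alpha)=K(\nu_\alpha,\bar\omega)-\int\log p_\eta(X_\alpha)\,d\nu_\alpha(\eta)+\log p_{\bar\omega}(X_\alpha).$$
Average this identity over $\alpha$, take expectations, and apply (1.11). By Lemma 1.3, the average of $\log p_{\bar\omega}(X_\alpha)$ differs by $o(1)$ in mean from $h_n-K(P_{G_n},P_{\bar\omega})$. It follows that
$$n^{-1}\sum_\alpha EK(\nu_\alpha,\bar\omega_\alpha)+EK(P_{G_n},P_{\bar\omega})\le B\epsilon+o(1). \tag{1.12}$$

The mean of $\nu_\alpha$ is within $\epsilon$ of $E(\vartheta_\alpha\mid\underline X,\omega)$, and the mean of $\bar\omega_\alpha$ is $\tau_{\bar\omega}(X_\alpha)$. By Jensen's inequality,
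$$E\|\hat t_\alpha-\tau_{G_n}(X_\alpha)\|\le\epsilon+M\,E\|\nu_\alpha-\bar\omega_\alpha\|+E\|\tau_{\bar\omega}(X_\alpha)-\tau_{G_n}(X_\alpha)\|.$$
By Lemma 1.3, the average of the last term is $E\,P_{G_n}\|\tau_{\bar\omega}-\tau_{G_n}\|+o(1)$. Now (F2), Pinsker's inequality and (1.12) give
$$d_n\le\epsilon+\gamma+(M+B_\gamma)\sqrt{2B\epsilon}+o(1).$$
Let $n\to\infty$, then $\epsilon\to0$, then $\gamma\to0$. //

**Theorem 1.1** (Main Result). Assume one of the following:

(a) $\mathcal N=\mathcal H(\lambda_n)$ and $\Gamma_n(\lambda_n)\to0$;

(b) $\mathcal N$ satisfies (L) and $\Theta$ is GC.

Then, for every full support hyperprior,
$$n^{-1}\sum_\alpha E\|\hat t_\alpha-\tau_{G_n}(X_\alpha)\|\to0$$
uniformly over $\Theta^n$ and $\mathcal N_n$. In particular, every full support hyperprior is a.o. over $\mathcal N$.

**Proof.** We verify the hypotheses of Proposition 1.2.

(a) Taking $\kappa=1$ in (0.2) gives $\Gamma_n(\lambda_n)\ge W(1)\sqrt{\lambda_n/n}$. Hence $\lambda_n=o(n)$, and (L) holds by Lemma 1.1. Proposition 1.1, with $\delta$ small enough, supplies the quantizer.

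(b) Let $Y_\delta(x)$ be the supremum of $|x(v)|$ over a countable dense subset of $\Delta_\delta$. For each fixed $v\in\Delta_\delta$, $|\xi(v)|\le Y_\delta(\xi)$ almost surely. By absolute continuity with respect to $\mathbb Q$, every $\delta$-quantizer satisfies
$$S(\pi)\le n\,\mu Y_\delta\le n\,w(\Delta_\delta).$$
Take $\delta$ small enough. //

If the hyperprior may be adapted to the noise model, compactness of $\Theta$ suffices.

**Theorem 1.2.** If $\mathcal N$ satisfies (L), there is a full support hyperprior $\Lambda_0$ that is a.o. over $\mathcal N$ and satisfies
$$n^{-1}\log q_{\Lambda_0}(\underline X)=h_n+o_P(1). \tag{1.13}$$

**Proof.** Let $(\omega_j)$ be dense in $\Omega$. By Lemma 1.3, if the integers $J_n\to\infty$ slowly enough, then $E\max_{j\le J_n}|A_nF_{\omega_j}|=o(1)$ for both choices of $F$. Put
$$N_j=\max(\{1\}\cup\{n:J_n<j\}),\qquad b_j=2^{-jN_j},$$
and let $\Lambda_0$ be proportional to $\sum_jb_j\delta_{\omega_j}$.

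Write $\ell_j=n^{-1}\sum_\alpha\log p_{\omega_j}(X_\alpha)$. The arithmetic-geometric mean inequality gives $Ee^{\ell_j}\le e^{M^2}$. For $j>J_n$ we have $N_j\ge n$, so
$$E\Big(\sum_{j>J_n}b_je^{n\ell_j}\Big)^{1/n}\le\sum_{j>J_n}b_j^{1/n}Ee^{\ell_j}\le e^{M^2}2^{-J_n}.$$
Thus $n^{-1}\log\sum_{j>J_n}b_je^{n\ell_j}\to-\infty$ in probability. Uniformly in $j\le J_n$,
$$\ell_j=h_n-K(P_{G_n},P_{\omega_j})+o_P(1).$$
These two facts and (F3) prove (1.13). They also show that, for each $\epsilon>0$, the posterior gives mass $1-o_P(1)$ to the $j\le J_n$ with $K(P_{G_n},P_{\omega_j})<\epsilon$.

Since $\hat t_\alpha$ is the posterior average of the $\tau_{\omega_j}(X_\alpha)$, the choice of $J_n$ and (F2) give $d_n\le\gamma+B_\gamma\sqrt{2\epsilon}+o(1)$. Hence $d_n=o(1)$. //

## 5. Admissibility.

Under independence, (1.2) is the unique Bayes estimator up to $\mu^n$-null sets. Suppose that $\mathcal N_n$ contains $\mu^n$ and that all its members are absolutely continuous with respect to $\mu^n$. An estimator whose risk nowhere exceeds that of (1.2) is Bayes under independence. It therefore equals (1.2) $\mu^n$-almost everywhere, and has the same risk throughout the model. So (1.2) is admissible in every such model.

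# CHAPTER 2. NECESSITY OF THE CONDITIONS

Lemma 2.1 gives an obstruction for all estimators. Lemma 2.2 turns overfitting near one point of $\Theta$ into a failure of optimality. Theorem 2.1 constructs such overfitting, and Corollary 2.1 assembles the characterizations.

**Lemma 2.1.** If $\lambda_n/n\not\to0$, no estimator is a.o. over the jointly Gaussian laws in $\mathcal H(\lambda_n)$.

**Proof.** For some integer $N$ and infinitely many $n$, the indices can be split into $N$ blocks of size at most $\lambda_n$. Use identical noise within each block and independent noise across blocks. Then (1.1) holds.

If all $\theta_\alpha=\eta$, the envelope is 0 and the data amount to a sample of size $N$ from $P_\eta$. For $\eta\ne\eta'$, the sum of the two corresponding risks of any estimator is at least
$$\tfrac12\|\eta-\eta'\|^2\int\min(dP_\eta^N,dP_{\eta'}^N).$$
This is positive and does not depend on $n$. //

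**Lemma 2.2.** Consider one sequence of noise laws satisfying (L). Let $\eta\in\Theta$, $a>0$, $n_k\uparrow\infty$ and $\delta_k\to0$. Let $\Lambda_k$ be hyperpriors carried by measures supported within distance $\delta_k$ of $\eta$. Suppose that, at sample size $n_k$,
$$\int\prod_{\alpha\le n_k}\Big(\int e^{\xi_\alpha(\theta-\eta)}d\omega(\theta)\Big)d\Lambda_k(\omega)\ge e^{an_k} \tag{2.1}$$
with probability tending to 1. Then some full support hyperprior is not a.o. for this noise.

**Proof.** Fix $\eta'\ne\eta$ in $\Theta$, and put $v=\|\eta-\eta'\|^2$. Choose $t\in(0,1)$ with $tv\le a$, and $\delta>0$ with $4M\delta<t^2v$. Passing to a subsequence, assume that $k=o(n_k)$ and $\delta_k\le\delta$ for all $k$. With $\Lambda_0$ from Theorem 1.2, put
$$\Lambda=\tfrac12\Lambda_0+\tfrac12\sum_{k\ge1}2^{-k}\Lambda_k.$$

At $n=n_k$, let $\lfloor tn\rfloor$ parameters equal $\eta'$ and the others equal $\eta$. By (1.13), Lemma 1.3 and the convexity of $K$,
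$$n^{-1}\log\frac{q_{\Lambda_0}(\underline X)}{\prod_\alpha p_\eta(X_\alpha)}=K(P_{G_n},P_\eta)+o_P(1)\le\frac a2+o_P(1).$$
By (1.3) and (2.1), the same expression with $2^{-k}q_{\Lambda_k}$ in the numerator is at least $a-o_P(1)$. So the posterior weight of the part $\Lambda_0$ tends to 0 in probability.

Every other part is carried by measures supported within $\delta$ of $\eta$. Hence $\max_\alpha E\|\hat t_\alpha-\eta\|\le\delta+o(1)$, and the compound risk is at least $tv-4M\delta-o(1)$. The best constant estimator shows that $r(G_n)\le t(1-t)v+o(1)$. Therefore
$$\liminf_kD_{n_k}\ge t^2v-4M\delta>0.\quad //$$

We shall localize widths as follows. If a finite set $T$ of vectors of norm at most $\sigma$ is the union of at most $N$ nonempty pieces $T^{(j)}$, the variance bound in (G2) gives
$$w(T)\le\max_jw(T^{(j)})+\sigma\sqrt N. \tag{2.2}$$

**Theorem 2.1.**

(a) If $\limsup_n\Gamma_n(\lambda_n)>6$, some full support hyperprior is not a.o. over the jointly Gaussian laws in $\mathcal H(\lambda_n)$.

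(b) If $\Theta$ is not GC, there is a sequence of jointly Gaussian noise laws satisfying (L) for which some full support hyperprior is not a.o.

**Proof.** In both parts we define the noise along a subsequence, and take it independent for all other $n$.

(a) By Lemma 2.1 we may assume that $m=n/\lambda_n\to\infty$. Along a subsequence choose $\kappa\in[1,m]$ and $T\subset\Theta$, both depending on $n$, such that
$$\log|T|\le R_\kappa,\qquad w(T)>6\sqrt{m/\kappa}\,\log(e\kappa).$$
Considering $\kappa\le\sqrt m$ and $\kappa>\sqrt m$ separately shows that
$$\sqrt{m/\kappa}\,\log(e\kappa)\ge\min\{m^{1/4},\tfrac12\log m\}. \tag{2.3}$$
Hence $w(T)\to\infty$.

Partition $\Theta$ into finitely many sets whose diameters tend to 0, so slowly that the error in (2.2) is $o(w(T))$. Replace $T$ by its piece of largest width and pass to a further subsequence. Then $T$ shrinks to a point $\eta\in\Theta$, and
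$$w(T)\ge(6-o(1))\sqrt{m/\kappa}\,\log(e\kappa).$$

Split the indices into $N=\lfloor\kappa\rfloor$ blocks whose sizes $s_b$ differ by at most 1. Then $\lambda_n/2\le s_b\le4n/\kappa$. In block $b$ put
$$\xi_\alpha=\sqrt{c_b}\,\zeta_b+\sqrt{1-c_b}\,\zeta'_\alpha,$$
where all the $\zeta_b$ and $\zeta_\alpha'$ are independent with law $\mu$. Choose $c_b\in[0,1]$ so that $1+(s_b-1)c_b=\min(\lambda_n,s_b)$. This number is the largest eigenvalue of the correlation matrix of the block. So (1.1) holds, and with it (L).

The sum of the noise over block $b$ is distributed as $\sigma_b\xi$, where $\sigma_b^2=s_b\min(\lambda_n,s_b)\ge s_b\lambda_n/2$. Consequently $\sum_b\sigma_b\ge n\sqrt{\kappa/(8m)}$. Put
$$U=\sum_b\max_{\theta\in T}\sum_{\alpha\text{ in block }b}\xi_\alpha(\theta-\eta).$$
Its mean is $w(T)\sum_b\sigma_b$. By (G2), its standard deviation is at most $2M\sum_b\sigma_b=o(EU)$. Since $6/\sqrt8>2.1$, we have $U\ge2.1\,n\log(e\kappa)$ with probability tending to 1.

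At the $k$th term of the subsequence, let $\Lambda_k$ be the law of $N^{-1}\sum_b\delta_{\eta_b}$, where the $\eta_b$ are independent and uniform on $T$. Retain only a choice of $(\eta_b)$ attaining the maxima in $U$. The left side of (2.1) is then at least
$$|T|^{-N}N^{-n}e^U\ge\exp\{U-2n\log(e\kappa)\}.$$
Lemma 2.2 applies with $a=0.1$.

(b) Let $Q_d$ be the projection that sets the first $d$ coordinates to zero. For all $d$ and $\delta$,
$$w(\Delta_\delta)\le\delta\sqrt d+2w(Q_d\Theta). \tag{2.4}$$
Since $\Theta$ is not GC, there is $a>0$ with $w(Q_d\Theta)>3a$ for every $d$.

Partition $\Theta$ into $N_k$ sets of diameter at most $1/k$. By compactness, choose $d_k\ge k$ with $\sup_\Theta\|Q_{d_k}\theta\|\le a/\sqrt{N_k}$. By (2.2), there is a finite $T_k\subset\Theta$ of diameter at most $1/k$ with $w(Q_{d_k}T_k)\ge2a$. Along a subsequence, $T_k$ shrinks to a point $\eta$.

Choose $n_k\uparrow\infty$ with $\log|T_k|=o(n_k)$. At sample size $n_k$, let the first $d_k$ noise coordinates be independent across components, and let the remaining coordinates be common to all components. Condition (L) holds for bounded functions of finitely many coordinates. These are dense in $L_2(\mu)$, so (L) holds in general, by the first display in the proof of Lemma 1.3.

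Put
$$U_k=\max_{\theta\in T_k}n_k^{-1}\sum_\alpha\xi_\alpha(\theta-\eta).$$
Conditioning on the common coordinates and applying Jensen's inequality gives $EU_k\ge2a$. By (G2), $\operatorname{Var}U_k\le\max_{T_k}\|\theta-\eta\|^2\to0$. If $\Lambda_k$ is uniform on $\{\delta_\theta:\theta\in T_k\}$, the left side of (2.1) is at least $|T_k|^{-1}e^{n_kU_k}$. Lemma 2.2 applies. //

**Corollary 2.1.** Statements 1–5 of Chapter 0, Section 2 hold.

**Proof.** Replacing $\Theta$ by $c\Theta$ multiplies $\Gamma_n$ by $c$. So Theorems 1.1(a) and 2.1(a) give statement 1.

Definition (0.2) implies
$$\Gamma_n(\lambda)\le\sqrt\lambda\,\sup_{R\ge\log(en)}W(R)/\sqrt R.$$
Lemma 1.2 and Theorem 1.1(a) give statement 2.

If $\Theta$ is GB, then $W$ is bounded, and (2.3) shows that $\Gamma_n\to0$ whenever $n/\lambda_n\to\infty$. If $\Theta$ is not GB, then $W(n)\to\infty$. For large $n$ take $\lambda_n=n/W(n)$, which is $o(n)$ and is at least 1 by Lemma 1.2. The term $\kappa=1$ gives $\Gamma_n\ge\sqrt{W(n)}\to\infty$. Theorems 1.1(a) and 2.1(a) now give statement 3.

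Statement 4 combines Theorems 1.1(b) and 2.1(b). Statement 5 combines Lemma 1.1(a), Theorem 1.2 and Lemma 2.1. //

**Remark 2.1** (Sobolev ellipsoids). Let $\Theta=\{\theta:\sum_jj^{2s}\theta_j^2\le1\}$ with $s>0$, and put $a_d^2=\sum_{j\le d}j^{-2s}$. For $R\ge1$ and $d=\lfloor R\rfloor$,
$$\sqrt{2/\pi}\,a_d\le W(R)\le a_d+d^{-s}\sqrt{2R}\le3a_d.$$
The lower bound uses the $2^d$ points with coordinates $\pm j^{-2s}/a_d$ for $j\le d$ and zero afterwards. The upper bound uses the Cauchy–Schwarz inequality on the first $d$ coordinates and (G2) on the rest.

For $s\le1/2$, substitution in (0.2) shows that the term $\kappa=m$ gives the supremum up to constants depending on $s$. Thus
$$\Gamma_n^2\asymp\frac{\lambda^{1-2s}}{\{\log(em)\}^{1+2s}}\quad(s<\tfrac12),\qquad
\Gamma_n^2\asymp\frac{\log\{e\lambda\log(em)\}}{\{\log(em)\}^2}\quad(s=\tfrac12).$$
For $s>1/2$, we have $w(Q_d\Theta)^2\le\sum_{j>d}j^{-2s}\to0$. So $\Theta$ is GB, and it is GC by (2.4).

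The condition $\Gamma_n(\lambda_n)\to0$ of statement 1 therefore takes the following forms.

| Smoothness | Condition on the index |
|---|---|
| $s>1/2$ | $\lambda_n=o(n)$ |
| $s=1/2$ | $\log(n/\lambda_n)/\sqrt{\log n}\to\infty$ |
| $0<s<1/2$ | $\lambda_n=o\big((\log n)^{(1+2s)/(1-2s)}\big)$ |

# CHAPTER 3. THE EMPIRICAL BAYES ESTIMATION

Uniformity in $\underline\theta$ gives a consequence for the average risk when the parameters are random. They need not be independent of one another.

**Corollary 3.1.** Assume the hypotheses of Theorem 1.1, and let the hyperprior have full support. Let $\underline\theta$ be random and independent of the noise, with each $\theta_\alpha$ having law $G\in\Omega$. Then
$$n^{-1}\sum_\alpha E\|\hat t_\alpha-\theta_\alpha\|^2\le r(G)+o(1),$$
uniformly in $G$, in the joint law of $\underline\theta$, and over $\mathcal N_n$.

**Proof.** Given $\underline\theta$, the risk is $r(G_n)+o(1)$ uniformly, by Theorem 1.1. Moreover,
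$$r(G_n)\le n^{-1}\sum_\alpha P_{\theta_\alpha}\|\tau_G-\theta_\alpha\|^2,$$
and the right side has expectation $r(G)$. //
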